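\documentclass[a4paper,11pt,fleqn]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thmtools,thm-restate}
\usepackage{enumitem}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\KL}{\mathsf{KL}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{\sffamily Arithmetic Complexity of Batch Greenkhorn\\ for Marginals of Unequal Sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the marginals of an entropic optimal transport problem have different sizes, the
iterations of batch Greenkhorn have different costs. We ask how often the greedy control
chooses the expensive ones. For nearly uniform marginals on $n_1\le n_2$ points, the
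worst-case cost of Greenkhorn exceeds that of Sinkhorn by a factor of exact order
$\sqrt{n_2/n_1}$. In terms of the number $N$ of entries of the cost tensor, the
worst-case cost of batch Greenkhorn has exponent $3/2$ for two marginals and exponent $2$
for three or more. Weighting the greedy rule by the cost of each update makes the
complexity linear in $N$ for all support sizes and batch sizes.
\end{abstract}

\section{Introduction}

Entropic regularization reduces optimal transport to the scaling of a matrix, and
multimarginal optimal transport to the scaling of a tensor. Its appeal rests largely on
the fact that, at a given regularization and accuracy, the Sinkhorn algorithm needs a
number of passes over the data that does not grow with the dimension
\cite{Cut2013,AWR2017,LYW2023}. The Greenkhorn algorithm \cite{AWR2017} rescales only the
row or column with the largest violation, and on square matrices it has the same guarantee.

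Kostic, Salzo and Pontil \cite{KSP2021} unified these methods in the batch Greenkhorn
algorithm for regularized multimarginal optimal transport (RMOT). In their framework each
marginal has its own support size $n_k$ and batch size $\tau_k$. They bound the number of
iterations in this generality, but pass to arithmetic operations only when all the $n_k$
and all the $\tau_k$ coincide. Otherwise the cost of an iteration depends on the selected
marginal, and the greedy rule ignores that cost. This leads to the question studied here:
\emph{how does the greedy control divide its iterations among the marginals, and what is
the resulting running time?}

\paragraph{Related work.}
For $n\times n$ problems, Greenkhorn reaches marginal error $\eps$ in $O(n/\eps)$
iterations at fixed regularization \cite{LHJ2019,LYW2023}. This corresponds to the
$O(1/\eps)$ passes of Sinkhorn \cite{DGK2018,LYW2023}. The extension to rectangular
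problems is \cite[Theorem~4.4]{KSP2021}. For $n_1\le n_2$ it gives $O(n_2/\eps)$
iterations, hence $O(n_2^2/\eps)$ operations. In the multimarginal case, nearly linear
complexity in the size of the tensor is known for full batches \cite{LHCJ2019,KSP2021}
and for methods not based on scaling \cite{Aug2026}.

Closest to our question is the recent work of Lee, Wang, Kawaguchi and Nitanda
\cite{LWKN2026}, who propose a semi-stochastic Sinkhorn method for supports of very
different sizes. They observe experimentally that Greenkhorn performs poorly there, and
attribute this to repeated updates of the expensive side. For greedy coordinate descent,
the difference between the largest and the average cost of an update appears in
\cite{Nut2015}. We know of no earlier bound on the number of expensive Greenkhorn updates
other than the total iteration count, and of no superlinear lower bound on their cost.

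\paragraph{Contribution.}
We recall the algorithm in Sec.~\ref{sec:rmot} and define its cost in Sec.~\ref{sec:cost}.
The main results, in Sec.~\ref{sec:main}, concern nearly uniform marginals. For two
marginals we improve the factor $n_2^2$ to $n_1^{1/2}n_2^{3/2}$, and prove a lower bound
that matches in the sizes, the regularization and the accuracy. We also show that the loss
with respect to Sinkhorn is typical: at fixed regularization it occurs on every instance
that two Sinkhorn steps leave with a substantial error. For three or more marginals we
construct tensors with $N$ entries on which Greenkhorn has cost at least $N^{1+\alpha}$,
for any $\alpha<1$. Thus the trivial quadratic bound has the right exponent. Finally, we
note that a simple change of the greedy rule removes these losses.

\paragraph{Notation.}
We write $[n]=\{1,\dots,n\}$ and $\psi(y)=y-1-\log y$. For positive arrays $a,r$ of the
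same shape, $\KL(a,r)=\sum_j a_j\psi(r_j/a_j)$. The restriction of a vector $a$ to a set
$L$ is $a_{|L}$, and $a(L)=\sum_{j\in L}a_j$. The tensors $\oplus_k v_k$ and
$\otimes_k a_k$ have entries $\sum_k v_{k,j_k}$ and $\prod_k a_{k,j_k}$, and $\odot$ is
the entrywise product. The $k$-th marginal of a tensor $\pi$ is $r_k(\pi)$. Components of
the first and second marginals are called rows and columns.

\section{Entropic RMOT and greedy KL projections}\label{sec:rmot}

Let $a_k$, $k\in[m]$, be positive probability vectors of lengths $n_k$. Let $C\ge0$ be a
cost tensor with $N=n_1\cdots n_m$ entries, and let $\eta>0$. We set
\[
\xi=e^{-C/\eta},\qquad \Lambda=\max\{1,\norm{C}_\infty/\eta\},\qquad
\pi^0=\xi\odot\otimes_k a_k .
\]
The solution $\pi^\star$ of RMOT minimizes $\KL(\cdot,\pi^0)$ among the tensors with
marginals $a_1,\dots,a_m$. It has the form $\pi^0\odot\exp(\oplus_k v_k^\star)$.

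Given batch sizes $\tau_k\in[n_k]$, batch Greenkhorn \cite[Algorithm~1]{KSP2021} generates
$\pi^t=\pi^0\odot\exp(\oplus_k v_k^t)$ from the potentials $v_k^0=0$. Writing
$r_k^t=r_k(\pi^t)$, the \emph{gain} of a batch $L\subset[n_k]$ is
$\KL(a_{k|L},r^t_{k|L})$. Let $G_k^t$ be the largest gain of a batch of $\tau_k$
components of the $k$-th marginal. Step $t$ selects
\begin{equation}\label{eq:greedy}
k_t\in\operatorname*{arg\,max}_{k\in[m]}G_k^t
\end{equation}
and a batch $L_t$ with gain $g_t:=G_{k_t}^t$. It then adds
$\log(a_{k_t,j}/r^t_{k_t,j})$ to $v^t_{k_t,j}$ for each $j\in L_t$. This is the KL
projection onto the selected constraints. Greenkhorn is the case $\tau_1=\dots=\tau_m=1$.
We work in exact arithmetic, and ties may be broken arbitrarily.

\section{The cost of the greedy control}\label{sec:cost}

Let $E_k^t=\norm{a_k-r_k^t}_1$. For $0<\eps\le1$, let $t_\eps$ be the first time at which
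$\max_kE_k^t\le\eps$, which is the stopping criterion of \cite{KSP2021}. We are interested
in the counts
\[
T_k=\#\{t<t_\eps : k_t=k\}.
\]
A step on the $k$-th marginal rescales a fraction $\theta_k=\tau_k/n_k$ of the tensor. The
standard implementation runs through these entries to refresh the other marginals
\cite[Appendix~B]{KSP2021}. We therefore define the \emph{number of passes} and the
\emph{imbalance} by
\[
W=\sum_{k=1}^m\theta_kT_k,\qquad \kappa=\frac{\max_k\theta_k}{\min_k\theta_k}\le N,
\]
and call $NW$ the \emph{cost} of the run. For Greenkhorn, $\kappa$ is the ratio between
the largest and the smallest support size.

Two bounds serve as references. With full batches, $W=O(m\Lambda/\eps)$ by
\cite[Theorem~4.5]{KSP2021}. With arbitrary batches, charging every iteration the largest
cost gives
\begin{equation}\label{eq:trivial}
W\le 4\kappa\Lambda/\eps^2,
\end{equation}
see Appendix~\ref{app:basic}. In particular, the cost is at most $4N^2\Lambda/\eps^2$.

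\section{Complexity theory for Batch Greenkhorn}\label{sec:main}

We call the marginals \emph{nearly uniform} if $1/(2n_k)\le a_{k,j}\le 2/n_k$ for all $k$
and $j$. This includes empirical measures. We begin with two marginals, numbered so that
$\theta_1\ge\theta_2$; row steps are then the expensive ones. The next three theorems are
proved in Appendix~\ref{app:two}. We have not optimized the constants.

\begin{restatable}{theorem}{thmUpper}\label{thm:upper}
Let $m=2$ and $\theta_1\ge\theta_2$, and let the marginals be nearly uniform. Then
\[
T_1+T_2\le\frac{192\,\Lambda}{\theta_2\,\eps}
\qquad\text{and}\qquad
T_1\le722\sqrt{\frac{n_1}{\theta_2}}\;\frac{\Lambda}{\eps}.
\]
Consequently $W\le914\sqrt{\tau_1\kappa}\,\Lambda/\eps\le914\sqrt N\,\Lambda/\eps$.
\end{restatable}

The first inequality is of the known type, and the new one is the second. For Greenkhorn
it allows only $O(\sqrt{n_1n_2}\,\Lambda/\eps)$ row steps among
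$O(n_2\Lambda/\eps)$ iterations. This cannot be improved.

\begin{restatable}{theorem}{thmLower}\label{thm:lower}
Let $n_1,n_2$ be even, let $\tau_1$ divide $n_1$, and suppose $\theta_1\ge2\theta_2$. Let
$\eps\le1/500$ and $\Lambda\ge2\log(1/\eps)$. There is an $n_1\times n_2$ instance with
nearly uniform marginals and $\norm{C}_\infty/\eta=\Lambda$ on which
\[
W\ge\theta_1T_1\ge\frac{\sqrt\kappa\,\Lambda}{48000\,\eps}.
\]
\end{restatable}

\begin{remark}
In this range of parameters, the worst-case cost of Greenkhorn is
\[
\Theta\big(n_1^{1/2}n_2^{3/2}\Lambda/\eps\big).
\]
The iteration count alone gives $O(n_2^2\Lambda/\eps)$, while Sinkhorn costs
$O(n_1n_2\Lambda/\eps)$. The two theorems also match for $\tau_1=1$ and any $\tau_2$.
Moreover, batch Greenkhorn retains the guarantee of Sinkhorn precisely when $\kappa$ stays
bounded, that is, when the batch sizes are proportional to the support sizes up to
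constant factors.
\end{remark}

The factor $\sqrt\kappa$ does not depend on a special choice of the cost.

\begin{restatable}{theorem}{thmEvery}\label{thm:every}
Let $m=2$ and $\theta_1\ge\theta_2$, and let the marginals be nearly uniform. Let $\Delta$
be the $\ell_1$ error of the rows after matching all the rows of $\pi^0$ and then all the
columns. If $\eps\le\Delta/4$, then
\[
W\ge\frac{e^{-6\Lambda}\Delta}{44}\sqrt\kappa-1 .
\]
\end{restatable}

\begin{remark}
Fix a bounded cost function, $\eta$, and a uniform first marginal. Let the second marginal
be the empirical measure of $n_2$ independent samples from a fixed distribution. By the
law of large numbers, $\Delta$ converges almost surely to its population value
$\Delta_\infty$. This value is positive unless two Sinkhorn steps solve the population
problem exactly. For each fixed $\eps<\Delta_\infty/4$, Theorems~\ref{thm:upper} and
\ref{thm:every} show that Greenkhorn almost surely costs $\Theta(n_2^{3/2})$, whereas
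Sinkhorn costs $O(n_2)$.
\end{remark}

Theorem~\ref{thm:upper} rests on a conservation law: apart from the initial error, row
steps can only remove the error that column steps create. With three marginals, two small
marginals can pass an error back and forth at great expense. The next theorem, proved in
Appendix~\ref{app:three}, shows that a large marginal can keep them doing so almost as
long as \eqref{eq:trivial} permits.

\begin{restatable}{theorem}{thmThree}\label{thm:three}
Let $m\ge3$ and $\alpha<1$. There is a sequence of instances with $N\to\infty$, nearly
uniform marginals and $\Lambda=O(\log N)$, on which Greenkhorn makes $W\ge N^\alpha$
passes for every $\eps\le1/4$.
\end{restatable}

\begin{remark}
Consider the infimum of the exponents $\beta$ for which batch Greenkhorn has cost at most
$N^\beta\operatorname{poly}(\Lambda,1/\eps)$, for all nearly uniform marginals and all
batch sizes. It equals $3/2$ for $m=2$, by Theorems~\ref{thm:upper} and \ref{thm:lower}
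with $n_1=2$. It equals $2$ for every $m\ge3$, by \eqref{eq:trivial} and
Theorem~\ref{thm:three}. The regime $\Lambda=O(\log N)$ is the one used to approximate the
unregularized problem to a fixed accuracy \cite{AWR2017,LHCJ2019}. On the instances of
Theorem~\ref{thm:three}, full batches reach $\eps=1/4$ in $O(\log N)$ passes.
\end{remark}

The remedy is to compare gains per unit of cost. The idea is familiar, for instance from
the degree normalization in the push method of \cite{ACL2006}, and its analysis here is
elementary (Appendix~\ref{app:basic}).

\begin{restatable}{proposition}{propWeighted}\label{prop:weighted}
Replace \eqref{eq:greedy} by $k_t\in\operatorname*{arg\,max}_k G_k^t/\theta_k$. Then
$W\le4\Lambda/\eps^2$ for all $m$, all marginals and all batch sizes. If $m=2$, then also
$W\le192\Lambda/\eps$.
\end{restatable}

\section{Conclusions, limitations and future work}

We have determined the worst-case exponent of the cost of batch Greenkhorn for nearly
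uniform marginals. It is $3/2$ for two marginals and $2$ for more. When the supports have
very different sizes, one should use proportional batches or weight the gains by their cost.

The bounds on the $T_k$ do not depend on the implementation. Their interpretation as
running times assumes that the rescaled slices are traversed, and does not exclude faster
data structures for special costs. For $m=2$ and $\tau_1>1$, our upper and lower bounds
differ by a factor $\sqrt{\tau_1}$. We do not know whether the exponent $3/2$ persists for
two marginals with arbitrary weights. Finally, the instances of Theorem~\ref{thm:three}
are very large and specially designed. It would be useful to know the exponent for
geometric multimarginal costs.

\newpage
\appendix
\noindent{\bf\LARGE Appendices}

\medskip\noindent
The proofs are arranged as follows, and each result is restated before its proof.
\begin{itemize}
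\item Appendix~\ref{app:basic} collects standard estimates and proves \eqref{eq:trivial}
and Proposition~\ref{prop:weighted}.
\item Appendix~\ref{app:two} proves the three theorems on two marginals.
\item Appendix~\ref{app:three} contains the construction for three or more marginals.
\end{itemize}

\section{Basic estimates for KL projections}\label{app:basic}

The two lemmas of this section hold for any order of the projections. We set
\[
\delta_t=\KL(\pi^\star,\pi^t),\qquad
\mu_t=\sum_{j\in L_t}|a_{k_t,j}-r^t_{k_t,j}|,\qquad E^t=E_1^t+E_2^t .
\]
Both lemmas are essentially known. See \cite{AWR2017,KSP2021} for the descent estimates,
\cite{LHJ2019,KSP2021} for the bound on the potentials, and \cite{Puk2014} for the
monotonicity of the $\ell_1$ error in matrix scaling.

\begin{lemma}\label{lem:basic}
The following hold.
\begin{enumerate}[label={\rm(\roman*)}]
\item $\delta_t-\delta_{t+1}=g_t$, and $\sum_tg_t\le\delta_0\le\Lambda$.
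\item Let $L\subset[n_k]$ have gain $g$, and let
$\mu=\sum_{j\in L}|a_{k,j}-r_{k,j}^t|$. Then $\mu^2\le2g(a_k(L)+\mu)$, and hence
$\mu\le\sqrt{2a_k(L)g}+2g$. If $|a_{k,j}-r^t_{k,j}|\le a_{k,j}/2$ on $L$, then
$g\le\mu^2/\min_ja_{k,j}$.
\item $G_k^t\ge\theta_k(E_k^t)^2/(2+2E_k^t)$.
\item $\norm{\pi^{t+1}-\pi^t}_1=\mu_t$. Step $t$ decreases $E_{k_t}$ by exactly $\mu_t$,
and increases each other $E_k$ by at most $\mu_t$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The identity is the Pythagorean theorem for KL projections \cite[Sec.~3]{KSP2021}.
Since $\otimes_ka_k$ is feasible,
$\delta_0\le\KL(\otimes_ka_k,\pi^0)\le\psi(e^{-\Lambda})\le\Lambda$.

(ii) By Taylor's formula, $a\psi(r/a)=(a-r)^2/(2z)$ for some $z$ between $a$ and $r$. The
first claim follows from $z\le a+|a-r|$ and the Cauchy--Schwarz inequality. The last one
follows from $z\ge a/2$.

(iii) The $\tau_k$ largest of $n_k$ nonnegative numbers carry at least a fraction
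$\theta_k$ of their sum. Apply (ii) with $L=[n_k]$.

(iv) All the entries of a selected slice are multiplied by the same factor.
\end{proof}

\begin{lemma}\label{lem:two}
Let $m=2$. Then $E^t$ is nonincreasing and $E^0\le2$. For suitable optimal potentials,
$\norm{v_k^t-v_k^\star}_\infty\le\Lambda$ for all $k$ and $t$. Consequently
\[
e^{-2\Lambda}\le r^t_{k,j}/a_{k,j}\le e^{2\Lambda}
\qquad\text{and}\qquad \delta_t\le\Lambda E^t .
\]
\end{lemma}

\begin{proof}
The first sentence follows from Lemma~\ref{lem:basic}(iv) and $\pi^0\le a_1\otimes a_2$.
An update of row $i$ sets $v_{1,i}=-\log\sum_j\xi_{ij}a_{2,j}e^{v_{2,j}}$, and a column
update is symmetric. These maps are $1$-Lipschitz in the sup norm and fix $v^\star$, so
$\max_k\norm{v_k^t-v_k^\star}_\infty$ is nonincreasing. Normalize
$\sum_ja_{2,j}e^{v^\star_{2,j}}=1$. Then $0\le v_1^\star\le\Lambda$ and
$|v_2^\star|\le\Lambda$, which gives the bound at $t=0$. Finally,
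\[
\delta_t\le\KL(\pi^\star,\pi^t)+\KL(\pi^t,\pi^\star)
=\sum_k\langle a_k-r_k^t,v_k^\star-v_k^t\rangle\le\Lambda E^t. \qedhere
\]
\end{proof}

For $t<t_\eps$, Lemma~\ref{lem:basic}(iii) gives $\max_kG_k^t/\theta_k\ge\eps^2/4$. Under
the rule \eqref{eq:greedy} we thus have $g_t\ge\eps^2\min_k\theta_k/4$, and
\eqref{eq:trivial} follows from Lemma~\ref{lem:basic}(i).

When $m=2$ we use a dyadic form of the argument of \cite{DGK2018}. For
$x\in\{2,1,1/2,\dots\}$, \emph{phase $x$} is the interval of times $t<t_\eps$ with
$x/2<E^t\le x$. Nonempty phases have $x>\eps$, so the sum of $1/x$ over them is at most
$2/\eps$. In phase $x$ some $E_k^t$ lies in $(x/4,2]$, and the two lemmas give
\begin{equation}\label{eq:phase}
\max_k\frac{G_k^t}{\theta_k}\ge\frac{x^2}{96},\qquad
\sum_{t\text{ in phase }x}g_t\le\Lambda x .
\end{equation}

\propWeighted*
\begin{proof}
Now $g_t=\theta_{k_t}\max_kG_k^t/\theta_k\ge\theta_{k_t}\eps^2/4$ for $t<t_\eps$. Summing
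gives the first bound. If $m=2$, then by \eqref{eq:phase} phase $x$ contributes at most
$96\Lambda/x$ to $W$.
\end{proof}

\section{Batch Greenkhorn with two marginals}\label{app:two}

For nearly uniform marginals, Lemma~\ref{lem:basic}(ii) shows that a batch of the $k$-th
marginal with gain $g$ has $\ell_1$ error
\begin{equation}\label{eq:mass}
\mu\le2\sqrt{\theta_kg}+2g .
\end{equation}

\thmUpper*
\begin{proof}
Fix a phase $x$. By \eqref{eq:phase}, each of its steps has $g_t\ge\theta_2x^2/96$, so it
has at most $96\Lambda/(\theta_2x)$ steps. Summing over the phases proves the first
inequality. This implies the second if $n_1\theta_2>1$, so assume $n_1\theta_2\le1$.

By \eqref{eq:mass}, a column step of the phase satisfies
\[
\mu_t\le g_t\big(2\sqrt{96}/x+2\big)\le24g_t/x .
\]
Hence the sum of $\mu_t$ over these steps is at most $24\Lambda$. The error $E_1$ is at
most $2$ at the start of the phase and remains nonnegative. Lemma~\ref{lem:basic}(iv)
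therefore gives
\begin{equation}\label{eq:conservation}
\sum_{\text{row steps of the phase}}\mu_t\le2+24\Lambda\le26\Lambda .
\end{equation}

Consider a row step of the phase. If a selected row $i$ has error larger than $a_{1,i}/2$,
then $\mu_t\ge1/(4n_1)$. Otherwise $g_t\le2n_1\mu_t^2$, by Lemma~\ref{lem:basic}(ii).
Since $x\le2$ and $n_1\theta_2\le1$, both cases give
\[
\mu_t\ge x\sqrt{\theta_2/(192n_1)} .
\]
By \eqref{eq:conservation}, the phase has at most $361\Lambda\sqrt{n_1/\theta_2}/x$ row
steps, and summing proves the second inequality. The bounds on $W$ follow from
$\theta_1\sqrt{n_1/\theta_2}=\sqrt{\tau_1\kappa}$ and $1\le\tau_1\kappa\le N$.
\end{proof}

The lower bounds use the fact that columns are selected only when the rows are very
accurate. The rows are therefore forced to move in small steps. Let $S_t$ be the sum of
the $\tau_1$ largest row errors $|a_{1,i}-r^t_{1,i}|$.

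\begin{lemma}\label{lem:small}
Let $\theta_1\ge\theta_2$ and let the marginals be nearly uniform. Let $\gamma>0$ and
$\beta=4\sqrt{\theta_1\gamma}+4\gamma$. Call a column step \emph{large} if $g_t>\gamma$,
and \emph{small} otherwise. At a small step $t$ we have $S_t,S_{t+1}\le\beta$. Moreover,
if $S_{t_0}\le\beta$, then, summing over $t_0\le t<t_\eps$,
\[
\sum_{\text{\rm row steps}}\mu_t\le\beta T_1+\sum_{\text{\rm large steps}}\mu_t .
\]
\end{lemma}

\begin{proof}
At a small step every batch of rows has gain at most $\gamma$. By \eqref{eq:mass},
$S_t\le\beta/2$ and $\mu_t\le\beta/2$, so $S_{t+1}\le\beta$.

Removing the small steps cuts $[t_0,t_\eps)$ into intervals, each starting at a time $s$
with $S_s\le\beta$. Suppose that row $i$ is updated during such an interval. Its error is
then at most its error at time $s$, plus the absolute changes made to that row by large
steps since the later of $s$ and its previous update. Over one batch, the first terms sum
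to at most $\beta$. Each change made by a large step is counted at most once, and the
changes made by step $t$ total at most $\mu_t$.
\end{proof}

\thmLower*
\begin{proof}
Split the rows into halves $I_1,I_2$ and the columns into halves $J_1,J_2$. Let $a_1$ be
uniform. Let $a_2$ equal $(1+8\eps)/n_2$ on $J_1$ and $(1-8\eps)/n_2$ on $J_2$. Set
$C/\eta=0$ on $I_1\times J_1$ and $I_2\times J_2$, and $C/\eta=\Lambda$ elsewhere. Denote
by $P_{pq}$ the mass of $I_p\times J_q$, and by $U_p$ the average of $e^{v_{1,i}}$ over
$I_p$. At all times,
\begin{equation}\label{eq:blocks}
\frac{P_{21}}{P_{11}}=e^{-\Lambda}\frac{U_2}{U_1},\qquad
P_{21}-P_{12}=r_2^t(J_1)-r_1^t(I_1)\ge4\eps-E^t .
\end{equation}
In particular, at time $t_\eps$ we have $P_{21}\ge2\eps$ and $P_{11}\le1$, so
$U_2/U_1\ge2\eps e^\Lambda$.

Until a column is updated, each untouched row has $r_{1,i}/a_{1,i}\in[0.49,0.51]$, and
each column has $r_{2,j}/a_{2,j}\in[0.5,1.03]$. Thus a batch of untouched rows has gain at
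least $0.18\,\theta_1$, and a batch of columns has gain at most $0.2\,\theta_2$. The first
$t_0=n_1/\tau_1$ steps therefore match all the rows. Up to time $t_0$ we have
$P_{12},P_{21}\le e^{-\Lambda}\le\eps^2$, so $t_0<t_\eps$. At time $t_0$,
\[
S_{t_0}=0,\qquad U_2/U_1\le2,\qquad E^{t_0}=2|4\eps-P_{21}+P_{12}|\le9\eps .
\]
Lemma~\ref{lem:two} gives $\delta_{t_0}\le9\Lambda\eps$.

Between $t_0$ and $t_\eps$, the quantity $\log(U_2/U_1)$ increases by at least
$\Lambda-\log(1/\eps)\ge\Lambda/2$. Only row steps change it. Such a step multiplies $U_p$
by $r_1^{t+1}(I_p)/r_1^t(I_p)$, and both masses are at least $1/2-9\eps\ge1/3$. It thus
changes $\log(U_2/U_1)$ by at most $3\mu_t$. Hence the sum of $\mu_t$ over the row steps
in $[t_0,t_\eps)$ is at least $\Lambda/6$.

Apply Lemma~\ref{lem:small} with $\gamma=\theta_2(500\eps)^2\le\theta_2$. By
\eqref{eq:mass}, a large step has $\mu_t\le4g_t/(500\eps)$. The large steps therefore
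contribute at most $36\Lambda/500\le\Lambda/12$. We obtain $\beta T_1\ge\Lambda/12$, with
$\beta\le4000\,\eps\sqrt{\theta_1\theta_2}$, which is the claim.
\end{proof}

\thmEvery*
\begin{proof}
For a row potential $u$, let $\Phi(u)$ be the first marginal after all the columns have
been matched:
\[
\Phi(u)_i=\sum_ja_{2,j}\frac{a_{1,i}\xi_{ij}e^{u_i}}{\sum_ha_{1,h}\xi_{hj}e^{u_h}} .
\]
Let $\hat u$ be the potential that matches all the rows of $\pi^0$. Then
$\norm{\Phi(\hat u)-a_1}_1=\Delta$. By Lemma~\ref{lem:basic}(iv),
$\norm{\Phi(v_1^{t_\eps})-a_1}_1\le2\eps\le\Delta/2$.

By Lemma~\ref{lem:two}, both potentials lie in the box
$\norm{u-v_1^\star}_\infty\le\Lambda$. On this box,
$\norm{\partial\Phi/\partial u_i}_1\le2\Phi(u)_i\le2e^{2\Lambda}a_{1,i}$, because
$\Phi(v_1^\star)=a_1$. Hence
\begin{equation}\label{eq:travel}
\sum_ia_{1,i}|\hat u_i-v^{t_\eps}_{1,i}|\ge e^{-2\Lambda}\Delta/4 .
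\end{equation}

Some column step occurs before $t_\eps$. Otherwise, matching the rows and then the columns
would give the same result from $\pi^{t_\eps}$ as from $\pi^0$, and we would have
$\Delta\le E^{t_\eps}\le2\eps$. Let $t_0$ be the first column step, so that
$\hat u-v_1^{t_0}=\log(a_1/r_1^{t_0})$.

Take $\gamma=2\theta_2e^{2\Lambda}$ in Lemma~\ref{lem:small}. Then
$\beta\le11e^{2\Lambda}\sqrt{\theta_1\theta_2}$, and no step is large, by
Lemma~\ref{lem:two}. In particular, $E_1^{t_0}\le S_{t_0}/\theta_1\le\beta/\theta_1$.
Lemma~\ref{lem:two} also gives
$a_{1,i}|\log(a_{1,i}/r^t_{1,i})|\le e^{2\Lambda}|a_{1,i}-r^t_{1,i}|$. The left side of
\eqref{eq:travel} is therefore at most $e^{2\Lambda}(\beta/\theta_1+\beta T_1)$.
Rearranging yields $1+\theta_1T_1\ge e^{-6\Lambda}\Delta\sqrt\kappa/44$.
\end{proof}

\section{Greenkhorn with three or more marginals}\label{app:three}

We build an instance with $m=3$ on which Greenkhorn runs through all the states of a
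counter with $D$ digits in base $B$. Making an algorithm count is a classical device in
lower bounds for pivoting rules, going back to \cite{KM1972}. Here the digits are stored in
the potentials of two small marginals, and a large third marginal advances the counter.

\paragraph{The instance.}
Fix $D\ge2$ and let $B$ be a large even integer. The symbols $O$ and $o$ refer to
$B\to\infty$, uniformly in time, with constants depending only on $D$. Set
\begin{gather*}
K=DB+1,\qquad n=B^{2D+12},\qquad f_i=B^{-2}(B\log^4n)^{-i},\\
R_i=4(D+1-i)\log n,\qquad R=R_0,\qquad Y=20R .
\end{gather*}
Then $e^{R_{i-1}}=n^4e^{R_i}$ and, for large $B$,
\begin{equation}\label{eq:scales}
Kn^{-1/2}\le B^{-2}f_D,\qquad Kf_1=o(1/K),\qquad \log n=o(K).
\end{equation}

The first two marginals are indexed by the $K$ elements of $\{0\}\cup([D]\times[B])$. We
call $p=(i,b)$ a \emph{flag} of level $i$, and write $f_p=f_i$ and $R_p=R_i$. Let $a_1$ be
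uniform, and let
\[
a_{2,p}=1/K+f_p\quad\text{for each flag }p,\qquad a_{2,0}=1/K-\textstyle\sum_pf_p .
\]
Let $a_3$ be uniform on $n$ points, called \emph{atoms}. By \eqref{eq:scales}, the
marginals are nearly uniform.

A \emph{word} is a sequence $\nu=(b_1,\dots,b_j)\in[B]^j$ with $1\le j\le D$, and its flag
is $(j,b_j)$. Words are ordered lexicographically, each word preceding its extensions. A
word counts as a prefix of itself. Pairs $(p,q)$ of a row and a column are called
\emph{cells}. To $\nu$ we attach a set of cells and a number:
\begin{align*}
\mathcal S_\nu&=\{(0,(i,b_i)):i\le j\}\cup\{((i,b_i+1),0):i<j,\ b_i<B\},\\
\omega_\nu&=2^j(1+b_j/B)e^{-10R}.
\end{align*}
We define the kernel $\xi$ through the slice $(\xi_{pq\ell})_{p,q}$ of each atom $\ell$.
\begin{itemize}
\item There are $n/2$ \emph{background} atoms. Their slice equals $2/K$ on the diagonal,
$2f_pe^{-R_p}$ at $(0,p)$ for each flag $p$, and $e^{-5R}$ elsewhere.
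\item Each word $\nu$ of length $j$ has a \emph{group} $\mathcal G_\nu$ of
$\lceil2R_jnf_j\rceil$ atoms. Their slice equals $\omega_\nu$ on $\mathcal S_\nu$, and
$\omega_\nu e^{-10R}$ elsewhere. We say that these atoms \emph{use} the cells of
$\mathcal S_\nu$. The groups contain $o(n)$ atoms in total.
\item The remaining $(1/2-o(1))n$ atoms are \emph{idle}. Their slice is $e^{-5R}$ times
the background slice.
\end{itemize}
All entries lie in $[e^{-20R},1]$, so $\Lambda\le20R$. Every slice is entrywise at most
the background slice.

\paragraph{The state of the algorithm.}
We omit the time index when it is clear. Write
\[
\pi_{pq\ell}=\frac1nZ_{pq}e^{v_{3,\ell}}\xi_{pq\ell},\qquad Z_{pq}=U_pV_q,\qquad
U_p=a_{1,p}e^{v_{1,p}},\quad V_q=a_{2,q}e^{v_{2,q}} .
\]
The mass of a cell is $P_{pq}=Z_{pq}A_{pq}$, where
$A_{pq}=n^{-1}\sum_\ell e^{v_{3,\ell}}\xi_{pq\ell}$. The \emph{height} of a flag is
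$x_p=-\log Z_{0p}$. Since $Z$ has rank one,
\begin{equation}\label{eq:rankone}
Z_{p0}=Z_{pp}Z_{00}e^{x_p},\qquad Z_{pq}=Z_{p0}Z_{0q}/Z_{00}.
\end{equation}

The \emph{load} of an atom is $y_\ell=nr_{3,\ell}$, and its gain is $\psi(y_\ell)/n$. The
\emph{weight} of $\ell\in\mathcal G_\nu$ is $w_\ell=\omega_\nu e^{v_{3,\ell}}$. Thus
\[
y_\ell=w_\ell z_\nu,\qquad
z_\nu=\sum_{(p,q)\in\mathcal S_\nu}Z_{pq}+e^{-10R}\sum_{(p,q)\notin\mathcal S_\nu}Z_{pq},
\]
and updating $\ell$ sets $w_\ell=1/z_\nu$. If $\sigma$ is a prefix of $\nu$, then
$\mathcal S_\sigma\subset\mathcal S_\nu$ and $z_\sigma\le z_\nu$. The first update of a
group atom is its \emph{release}. The \emph{current word} is the first word whose group
contains an unreleased atom.

The mechanism is as follows. The marginals force a mass close to $f_p$ into the cell
$(0,p)$, so the height of $p$ is determined by the weights of the atoms using that cell.
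Releasing $\mathcal G_\nu$ lifts the flag of $\nu$ from $-R_j$ to $R_j$. This reduces the
loads of the extensions of $\nu$, which are then released next. It also overloads the
proper extensions of the preceding sibling of $\nu$. Their weights are cut, so the flags
of deeper levels drop and can be lifted again.

We will show that the following bounds persist:
\begin{equation}\label{eq:weak}
E^t\le Kn^{-1/2},\qquad \tfrac13\le Z_{pp}\le3,\qquad |x_p|\le R_p+2,\qquad y_\ell\le2Y .
\end{equation}
Here the second bound includes $p=0$, and $E^t=E_1^t+E_2^t$ as before. Row and column
steps do not increase $E^t$, by Lemma~\ref{lem:basic}(iv). Each row and column has gain at
most $g_t$, so Lemma~\ref{lem:basic}(ii) and \eqref{eq:scales} give
\begin{equation}\label{eq:accurate}
g_t\le40R/n\quad\Longrightarrow\quad E^t=O\big(\sqrt{KR/n}\big)=o(Kn^{-1/2}).
\end{equation}

\begin{lemma}\label{lem:start}
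There is a first step $t_0$ on the third marginal, and \eqref{eq:weak} holds at $t_0$. Up
to that time, idle atoms have load $o(1)$.
\end{lemma}

\begin{proof}
While $v_3=0$ we have $E^t\le2$, so the total mass $M$ is at most $2$. Also
$M\ge e^{-20R}$ initially, and $M\ge1/(2K)$ after a row or column step. The background
load is the largest load, so it lies in $[M,2M]$. Hence all loads lie in $[e^{-40R},4]$,
and idle loads are at most $4e^{-5R}$. The latter bound gives $g_t\ge1/n$, so $t_0$ exists
by Lemma~\ref{lem:basic}(i). Moreover $g_{t_0}\le40R/n$, so \eqref{eq:accurate} applies.

At time $t_0$ we have $A_{pp}=(1+o(1))/K$ and $A_{0p}=(1+o(1))f_pe^{-R_p}$. All other
entries of $A$ are at most $e^{-5R}$. The row sums give $Z_{qq}\le2$, hence
$P_{pq}\le2(U_p/U_q)A_{pq}$.

Let $p$ be a flag with the largest $U_p$. The sum of column $p$ exceeds that of row $p$ by
at least $f_p/2$, while the other flags contribute at most $2Ke^{-5R}$ to this column. So
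$P_{0p}\ge f_p/3$, and $U_p/U_0\le12e^{-R_p}\le1$.

Now let $p$ be a flag with the smallest $U_p$. Its row has off-diagonal mass at most
$2Ke^{-5R}$, so $P_{pp}\ge1/(2K)$. Therefore
\[
\frac{U_0}{U_p}=\frac{P_{0p}A_{pp}}{P_{pp}A_{0p}}\le\frac{8e^{R_p}}{f_p}\le e^R .
\]
It follows that all off-diagonal cells outside row $0$ have mass at most $2e^{-4R}$. The
row and column sums then give $P_{0p}=(1+o(1))f_p$ for each flag, and $P_{pp}=(1+o(1))/K$
for all $p$. Thus $x_p=-R_p+o(1)$ and $Z_{pp}=1+o(1)$.
\end{proof}

\begin{proposition}\label{prop:counter}
Let $t\ge t_0$ be a time at which some group atom is unreleased, and let
$\nu=(b_1,\dots,b_j)$ be the current word. Then \eqref{eq:weak} holds, and so do the
following statements.
\begin{enumerate}[label={\rm(\alph*)}]
\item $1/2\le Z_{pp}\le2$, $|x_p|\le R_p+1$ and $y_\ell\le Y$. Idle atoms have load $o(1)$.
\item If $h$ atoms of $\mathcal G_\nu$ have been released, then
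$|x_{(j,b_j)}+R_j-h/(nf_j)|\le1/2$.
\item If $k_t=3$, then step $t$ either releases an atom of $\mathcal G_\nu$, or lowers the
weight of a released atom whose word is not a prefix of $\nu$.
\end{enumerate}
\end{proposition}

\begin{proof}
We use induction on $t$, and may use the estimates derived below at all earlier times.
Their implied constants come only from the numerical bounds in \eqref{eq:weak}, (a) and
(b), so they do not grow during the induction.

By (c) at earlier times, the background and idle atoms are untouched, the groups have been
released in order, and no weight has increased after its release. By (a), an atom whose
word has length $i$ and flag $p$ receives at release a weight at most
$e^{x_p}\le e^{R_i+1}$. Its weight therefore never exceeds $e^{R_i+1}$.

\medskip\noindent\emph{Step 1: the bounds \eqref{eq:weak}.}
For $t=t_0$ these are Lemma~\ref{lem:start}. Otherwise, let $s<t$ be the last step on the
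third marginal. If $s=t_0$, we saw that $g_s\le40R/n$. If not, this follows from (a) and
from \eqref{eq:loads} below at time $s$. Step $s$ adds at most $2Y/n$ to $E$, and the
later steps do not increase it. So \eqref{eq:accurate} gives $E^t\le Kn^{-1/2}$. Step
$t-1$ either multiplies a row or column of $Z$ by $1+O(K^2n^{-1/2})=1+o(1)$, or leaves $Z$
unchanged and sets one load to $1$. The other bounds in \eqref{eq:weak} thus follow from
(a) at time $t-1$.

We record two consequences. First, $Z_{pq}\le e^{2R}$ by \eqref{eq:rankone}. The kernel
entries specified as ``elsewhere'' therefore contribute at most $e^{-2R}$ to the total
mass, to each load and to each $z_\sigma$. They contribute at most $e^{-9R}$ to $A_{0p}$
and $A_{pp}$. We absorb these amounts in the error terms below. Second,
$e^{-R}\le z_\sigma\le e^R$ for every word $\sigma$. Since an update sets
$w_\ell=1/z_\sigma$, the group atoms satisfy
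\begin{equation}\label{eq:loads}
e^{-11R}\le y_\ell\le e^{-8R}\ \text{ if unreleased},\qquad
y_\ell\ge e^{-2R}\ \text{ if released}.
\end{equation}

\medskip\noindent\emph{Step 2: earlier branches have been erased.}
Call a group atom \emph{$i$-small} if its weight is at most $n^{-3}e^{-R_i}$. Unreleased
atoms are $i$-small for every $i$.

Let $\nu'<\nu''\le\nu$ be words of length at least $i$ that first differ at a position
$h<i$. Write $\nu'=(b'_1,b'_2,\dots)$. The word $(b'_1,\dots,b'_{h-1},b'_h+1)$ lies
strictly between $\nu'$ and $\nu''$. Its last release therefore took place before time $t$
and after all those of $\mathcal G_{\nu'}$. At that release, (b) shows that its flag $p$
had height at least $R_h-1$, so $Z_{p0}\ge e^{R_h-1}/4$. The atoms of $\mathcal G_{\nu'}$
use $(p,0)$ and had loads at most $Y$. Their weights were, and remain, at most
$4eYe^{-R_h}\le n^{-3}e^{-R_i}$.

Take for $\nu''$ the last word of length at least $i$ that does not come after $\nu$. (If
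there is none, no atom with a word of that length has been released.) We obtain:
\begin{itemize}
\item[$(*)$] Among the atoms whose words have length at least $i$, those that are not
$i$-small share their first $i-1$ letters. If $i\le j$, these letters are
$b_1,\dots,b_{i-1}$.
\end{itemize}

\medskip\noindent\emph{Step 3: weights determine heights.}
Let $p=(i,b)$ be a flag. The atoms using $(p,0)$ have words of length greater than $i$
with $i$-th letter $b-1$. By $(*)$, those that are not $i$-small extend a single word of
length $i$. Their number is at most
\[
\sum_{h=i+1}^DB^{h-i}\lceil2R_hnf_h\rceil=O(nf_i/\log^3n),
\]
and each has mass at most $2Y/n$. The $i$-small atoms put mass $O(n^{-3})$ in this cell.
Hence $P_{p0}=O(f_p/\log^2n)$. Subtracting the sum of row $p$ from that of column $p$ and
using \eqref{eq:scales}, we get
\begin{equation}\label{eq:balance}
P_{0p}=(1+O(B^{-2}))f_p+P_{p0}=(1+O(\log^{-2}n))f_p .
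\end{equation}
The row sums now give $P_{qq}=(1+o(1))/K$ for all $q$, including $q=0$. Thus
$Z_{qq}=1+o(1)$ and
\begin{equation}\label{eq:height}
x_p=\log(A_{0p}/f_p)+O(\log^{-2}n),\qquad Z_{p0}=(1+o(1))e^{x_p}.
\end{equation}

We need a sharper estimate for low flags. The atoms using $(p,0)$ have weights at most
$e^{R_{i+1}+1}$. So if $x_p\le-R_i+1$, then $P_{p0}=O(n^{-4})$, and \eqref{eq:balance}
improves the error in the formula for $x_p$ to $O(B^{-2})$. The background atoms ensure
$A_{0p}\ge f_pe^{-R_p}$, and hence
\begin{equation}\label{eq:floor}
x_p\ge-R_p-O(B^{-2})\qquad\text{for every flag }p .
\end{equation}
If $i\le j$ and $b>b_i$, then every atom using $(0,p)$ is $i$-small. Indeed, by $(*)$ any
other such atom would come after $\nu$, and so be unreleased. In this case
$A_{0p}=(1+O(n^{-2}))f_pe^{-R_p}$, and
\begin{equation}\label{eq:down}
x_{(i,b)}=-R_i+O(B^{-2})\qquad(i\le j,\ b>b_i).
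\end{equation}
The background load is $2+o(1)$, and the idle load is $(2+o(1))e^{-5R}$.

\medskip\noindent\emph{Step 4: each group lifts its flag.}
We treat the prefixes $\sigma=(b_1,\dots,b_i)$ of $\nu$ in order of increasing length.
Let $p=(i,b_i)$. Since its first release, $\sigma$ has been a prefix of the current word,
so no atom of $\mathcal G_\sigma$ has been lowered.

For $h<i$, the flag $(h,b_h)$ has height at least $R_h-1$, by the conclusion of this step
for the shorter prefix. The flag $(h,b_h+1)$, if it exists, satisfies \eqref{eq:down}. So
the cells of $\mathcal S_\sigma$ other than $(0,p)$ contribute $O(e^{-R_{i-1}})$ to
$z_\sigma$, and
\begin{equation}\label{eq:own}
z_\sigma=(1+O(n^{-4}))e^{-x_p}.
\end{equation}

Define
\[
H_\sigma=f_ie^{-R_i}+\frac1n\sum_{\ell\in\mathcal G_\sigma\text{ released}}w_\ell ,
\]
so that $A_{0p}\ge H_\sigma$. While $\sigma$ is the current word, $(*)$ shows that all
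atoms using $(0,p)$ and absent from this sum are $i$-small. During that period
$A_{0p}=(1+O(n^{-2}))H_\sigma$. By \eqref{eq:height} and \eqref{eq:own}, each release in
$\mathcal G_\sigma$ produces the weight $(1+O(\log^{-2}n))H_\sigma/f_i$. As
$nf_i\ge\sqrt n$, it increases $\log H_\sigma$ by $(1+O(\log^{-2}n))/(nf_i)$. The group
has $O(nf_i\log n)$ atoms, so after $h$ releases
\begin{equation}\label{eq:rise}
\log(H_\sigma/f_i)=-R_i+\frac{h}{nf_i}+O(1/\log n).
\end{equation}
The right side also gives the logarithm of the weight produced by the $h$-th release.

For $\sigma=\nu$ this proves (b). For a proper prefix the group is fully released, and we
get $x_p\ge R_i-o(1)$, as used above. In both cases the released atoms have
$w_\ell\le(1+o(1))H_\sigma/f_i\le(1+o(1))e^{x_p}$. By \eqref{eq:own},
\begin{equation}\label{eq:prefix}
y_\ell\le2\qquad\text{for all atoms whose word is a prefix of }\nu .
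\end{equation}

Now let $p$ be any flag, of any level $i$. By $(*)$, at most one group with a word of
length $i$ has atoms that use $(0,p)$ and are not $i$-small. Since released weights do not
increase, \eqref{eq:rise} bounds the contribution of that group to $A_{0p}$ by
$f_ie^{R_i+o(1)}$. Longer words contribute at most $e^{R_{i+1}+1}=o(f_ie^{R_i})$, and all
remaining atoms contribute $O(f_ie^{-R_i})$. Hence $x_p\le R_p+o(1)$. Together with
Step~3, this proves all of (a) except the bound on the loads.

\medskip\noindent\emph{Step 5: loads stay bounded.}
By Step~3, \eqref{eq:loads} and \eqref{eq:prefix}, it remains to consider an atom $\ell$
of a fully released group $\mathcal G_{\nu'}$.

Let $s<t$ be the most recent release. By \eqref{eq:loads}, $g_s\le11R/n$. Since the choice
was greedy, all loads were at most $12R$ at time $s$, and hence at time $s+1$. No weight
has increased since then, and so no $A_{0p}$ has increased. By \eqref{eq:height}, each
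$Z_{p0}$ has grown by a factor at most $1+o(1)$. The cells of $\mathcal S_{\nu'}$ of the
form $(p,0)$ therefore contribute at most $13R$ to $y_\ell$.

The other cells of $\mathcal S_{\nu'}$ have the form $(0,p)$, where $p$ is the flag of a
prefix $\sigma$ of $\nu'$. Let $i$ be the length of $\sigma$, and let $\mathcal G'$
consist of the last $\lceil10Dnf_i\rceil$ atoms released in $\mathcal G_\sigma$. We claim
that
\begin{equation}\label{eq:share}
w_\ell\le Yw_{\ell'}\qquad\text{for all }\ell'\in\mathcal G'.
\end{equation}
If $\ell'$ has never been lowered, then $w_{\ell'}\ge e^{R_i-10D-1}$ by \eqref{eq:rise},
while $w_\ell\le e^{R_i+1}$. This gives \eqref{eq:share}, because $Y\to\infty$. Otherwise,
let $s'$ be the last time at which $\ell'$ was lowered. By (c), the current word had by
then passed all the extensions of $\sigma$, so $\ell$ had been released. Using (a) at time
$s'$, we find
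\[
w_\ell^t\le w_\ell^{s'}\le Y/z_{\nu'}^{s'}\le Y/z_\sigma^{s'}=Yw_{\ell'}^t .
\]
This proves \eqref{eq:share}. Averaging it over $\mathcal G'$ and using \eqref{eq:balance}
gives
\[
w_\ell Z_{0p}\le\frac{YnP_{0p}}{|\mathcal G'|}\le\frac{Y}{5D}.
\]
There are at most $D$ prefixes, so $y_\ell\le13R+Y/5+o(1)\le Y$. This completes (a).

\medskip\noindent\emph{Step 6: the greedy choice.}
Suppose $k_t=3$, so that the selected atom maximizes $\psi(y_\ell)$. By \eqref{eq:loads},
unreleased atoms have $\psi(y_\ell)\ge8R-1$. Background atoms, idle atoms and released
atoms of load at most $2$ all have $\psi(y_\ell)\le5R$, and are not selected. If a
released atom is selected, its load exceeds $2$. Its weight is then lowered, and by
\eqref{eq:prefix} its word is not a prefix of $\nu$.

Otherwise, an unreleased atom of smallest load is selected. It remains to check that
$\omega_{\nu'}z_{\nu'}>\omega_\nu z_\nu$ for every $\nu'>\nu$. If $\nu'$ extends $\nu$,
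then $\omega_{\nu'}>\omega_\nu$ and $z_{\nu'}\ge z_\nu$. If not, $\nu'$ first differs from
$\nu$ at a position $i\le j$, where it has a larger letter. By \eqref{eq:down},
\eqref{eq:floor} and \eqref{eq:own},
\[
z_{\nu'}\ge(1-O(B^{-2}))e^{R_i},\qquad z_\nu\le(1+O(B^{-2}))e^{R_j}.
\]
If $i<j$, we conclude from $e^{R_i-R_j}\ge n^4$ and
$\omega_{\nu'}/\omega_\nu\ge2^{-D}$. If $i=j$, we conclude from
$\omega_{\nu'}/\omega_\nu\ge1+1/(2B)$. This proves (c).
\end{proof}

\thmThree*
\begin{proof}
First let $m=3$, and use the instance above. While some group atom is unreleased, we have
$g_t\ge1/n$. By Lemma~\ref{lem:basic}(i), all the groups are eventually released. Up to
the last release, the idle atoms give $E_3^t\ge1/2-o(1)>\eps$, so the algorithm has not
stopped.

Consider the $B^D$ words of length $D$. By Proposition~\ref{prop:counter}(b), the flag of
each one rises by at least $2R_D-2\ge\log n$ between the first and the last release of its
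group. These time intervals are disjoint. Since $x_p=-v_{1,0}-v_{2,p}$ up to a constant,
the row and column steps change the potentials by at least $B^D\log n$ in total.

A step that changes the potential of a component of mass $a\ge1/(2K)$ by $u$ has gain
\[
g_t=a(u-1+e^{-u})\ge\frac{\min\{u^2,|u|\}}{6K}.
\]
Thus $|u|\le\sqrt{6Kg_t}+6Kg_t$. The Cauchy--Schwarz inequality and
Lemma~\ref{lem:basic}(i) give
\[
B^D\log n\le\sqrt{6K\Lambda(T_1+T_2)}+6K\Lambda .
\]
Since $K\Lambda=O(B\log n)$ and $D\ge2$, we obtain $T_1+T_2\ge B^{2D-1}$ for large $B$.
Hence
\[
W\ge(T_1+T_2)/K\ge B^{2D-2}/(D+1).
\]

For $m>3$, add $m-3$ uniform marginals on $K+1$ points, on which the cost does not depend.
Let $M$ be the total mass of an iterate. As long as these marginals are untouched, each of
their components has gain $\psi(M)/(K+1)$. By Jensen's inequality,
$\KL(a_1,r_1)\ge\psi(M)$, so some row has gain at least $\psi(M)/K$. The selected gain is
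positive before $t_\eps$, so the added marginals are never selected. The run on the first
three marginals is therefore unchanged.

In all cases $n\le N\le(K+1)^{m-1}n=O(B^{2D+m+11})$, with a constant depending on $D$ and
$m$, and $\Lambda\le20R=O(\log N)$. Choose $D$ with $(2D-2)/(2D+m+11)>\alpha$, and let
$B\to\infty$.
\end{proof}

\end{document}
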